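# Minimax Estimation of the Conditional Distribution Function from Surrogate Data under a Rank Correlation Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the pointwise minimax rate for estimating a conditional distribution function from $N$ observations of a covariate and a surrogate response, $n$ of which also carry the true response. The covariate lies in a semi-metric space and has small ball probabilities of order $h^D$, with $D\ge1$. The conditional distribution functions of the response and the surrogate are continuous, and Hölder in the covariate with exponents $\alpha,\beta\le1$. The conditional Spearman correlation between response and surrogate is at least $\rho\in[0,1]$. With these parameters known, our upper and lower bounds match up to constants, uniformly in $n$, $N$ and $\rho$.

For fixed $\rho<1$, no estimator improves on the validation-only rate $n^{-\alpha/(2\alpha+D)}$. The effective validation size grows at most by a factor of order $(1-\rho)^{-1/3}$. For $\rho=1$ there are up to four regimes, the fastest being $n^{-\alpha/(\alpha+D)}$. In two of them the rate is a product of powers of $n$ and $N$, because a noiseless surrogate on a rough scale acts like a noisy one. The same rates hold for conditional quantiles under a linear growth condition.

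**Keywords:** Functional data analysis; Conditional distribution function; Surrogate data; Conditional quantile; Minimax lower bound

**MSC 2020 No.:** 62G05, 62G20, 62C20

## 1. Introduction

The conditional distribution function describes the full effect of a covariate on a response, and conditional quantiles are obtained from it. For functional covariates, its kernel estimation is treated in Ferraty and Vieu (2006). Chagny and Roche (2014) give minimax bounds for complete samples.

When the response is expensive, a surrogate is often recorded on all $N$ units and the response on only $n$ of them. Wang (2006) and Ibrahim et al. (2020) studied regression from surrogate and validation data. Metmous et al. (2021) proposed a kernel imputation estimator of the conditional distribution function and of its quantiles. Their error bound contains the terms

$$a_n^{\alpha}+\sqrt{\frac{\log d_n}{n\phi(a_n)}},$$

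where $a_n$ is a bandwidth, $d_n$ a covering number and $\phi$ the small ball probability. If $\phi(h)\asymp h^D$, this is never of smaller order than $n^{-\alpha/(2\alpha+D)}$, the rate obtained by discarding the surrogates. Their simulation measures the quality of the surrogate by a correlation coefficient, which does not enter their theorem. This raises the question of how much a well correlated surrogate can improve the rate.

The closest rate results that we know use a different kind of assumption. Xia and Wainwright (2024) bound the error of imputation by that of an auxiliary regression on the covariate and the surrogate. Su et al. (2026) assume that this auxiliary regression is Hölder. They find the minimax rate for the conditional mean up to logarithms, and it is the sum of a power of $n$ and a power of $N$. Hirata et al. (2026) study efficient surrogate-assisted inference on distributional treatment effects. Liu and Zhang (2026) represent a high-fidelity quantile as a low-fidelity quantile at a covariate-dependent level. Rank information is also the basis of ranked set sampling (see Dümbgen and Zamanzade (2020)), where the ranked units come from a common population.

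This paper answers the question when quality is measured by conditional rank correlation. No regularity is imposed on the auxiliary regression. Under polynomial small ball probabilities and Hölder conditions on the two conditional margins, we find the pointwise minimax rate without a logarithmic gap. To our knowledge, the rate and its mixed regimes are new. The main step is a lower bound for a surrogate that ranks units with equal covariates perfectly. We randomize the scale of the surrogate at many resolutions, so that each informative validated response is masked by its own random coefficient.

Section 2 presents the model and the estimator, and Section 3 lists the assumptions. Section 4 contains the results and their proofs. Section 5 illustrates the regimes.

## 2. Model and Estimator

### 2.1. The model and the rate

Let $(X_i,S_i,Y_i)_{i\le N}$ be independent copies of $(X,S,Y)$. The covariate $X$ has law $\mu$ on a separable semi-metric space $(\mathcal F,d)$, where $d$ satisfies the triangle inequality. The surrogate $S$ and the response $Y$ are real. We observe every pair $(X_i,S_i)$, and we observe $Y_i$ for $i\le n$, where $8\le n\le N$. Put

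$$F^x(y)=\mathbb P(Y\le y\mid X=x),\qquad G^x(s)=\mathbb P(S\le s\mid X=x).$$

The target is $F=F^{x_0}$ at a fixed point $x_0$. Closed balls are denoted by $B(x,h)$.

With the parameters $\alpha,\beta,D,\rho$ of Section 3, set

$$\nu=\max(\alpha,\beta),\qquad \delta=(1-\rho)^{1/3},\qquad r=\min\Big\{N^{-\frac{\beta}{2\beta+D}},\ (nN)^{-\frac{\beta}{2\beta+2D}}\Big\}.$$

We will show that the minimax rate is

$$\varepsilon=\max\Big\{N^{-\frac{\nu}{2\nu+D}},\ \ n^{-\frac{\alpha}{\alpha+D}},\ \ (\delta/n)^{\frac{\alpha}{2\alpha+D}},\ \ (r/n)^{\frac{\alpha}{2\alpha+D}}\Big\}. \tag{1}$$

Let $w=\max(\varepsilon,\delta,r)$, and define the bandwidths

$$h=\varepsilon^{1/\alpha},\qquad h'=\varepsilon^{1/\nu},\qquad b=w^{1/\beta},\qquad a=\min\{b,(nw)^{-1/D}\}.$$

They are at most 1 and satisfy

$$Nh'^D\varepsilon^2\ge1,\qquad nh^D\varepsilon^2\ge w,\qquad Nb^Dw\ge1,\qquad Nb^Dw^2\max(1,nb^D)\ge1. \tag{2}$$

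The first two inequalities restate (1). The third follows from $w\ge r\ge N^{-\beta/(\beta+D)}$, and the fourth from $w\ge r$.

### 2.2. Estimation with surrogate data

For a block $I$ of records and a ball $B$, let $M_{I,B}f$ be the average of $f$ over the records of $I$ with covariate in $B$. An empty average is zero.

Let $T=\lfloor\log_2n\rfloor-2$. For $t=1,\dots,T$, take two blocks $I_t,I'_t$ of $\lfloor2^{-t-2}n\rfloor$ validated records. Take also two blocks $K_t,K'_t$ of $\lfloor2^{-t-2}N\rfloor$ records whose responses are not used. All blocks are disjoint, which is possible because the two kinds need at most $n/2$ and $N/2$ records.

Start from $\widehat F_{T+1}\equiv0$. All distribution functions and estimators are set to zero at $-\infty$. Given $\widehat F_{t+1}$, we compute $\widehat F_t(y)$ in two steps.

**Imputation.** Suppose first that $\beta<\alpha$, and let $x\in B(x_0,h)$. Among the records of $I_t$ with covariate in $B(x,a)$ and response at most $y$, call the one with the largest response the *anchor*. Denote its values by $(S_*,Y_*)$, and put $S_*=Y_*=-\infty$ if there is none. With $\widehat G(s)=M_{K_t,B(x,b)}\mathbf 1\{S\le s\}$, define

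$$\chi(x,s)=\mathbf 1\big\{\widehat G(s)-\widehat G(S_*)\le\widehat F_{t+1}(y)-\widehat F_{t+1}(Y_*)\big\}. \tag{3}$$

Ranks are thus counted from the anchor, which reduces their variance.

If $\beta\ge\alpha$, we use (3) with $S_*=Y_*=-\infty$ and with $B(x_0,b)$ in place of $B(x,b)$. Then $\chi$ does not depend on $x$.

**Correction.** Set

$$\widehat F_t(y)=M_{K'_t,B(x_0,h')}\,\chi+M_{I'_t,B(x_0,h)}\big(\mathbf 1\{Y\le y\}-\chi\big). \tag{4}$$

The final estimator is $\widehat F_1$. Formula (4) is a local form of the difference estimator of survey sampling (Rao et al. (1990)), which also underlies prediction-powered inference (Angelopoulos et al. (2023)).

## 3. Assumptions

**(A1)** For some $D\ge1$ and $0<c_0\le1\le C_0$,

$$c_0u^D\le\mu(B(x,u))\le C_0u^D\qquad\text{for all }x\in B(x_0,1),\ 0<u\le1.$$

**(A2)** Every $F^x$ and $G^x$ is continuous. For some $\alpha,\beta\in(0,1]$ and $L>0$, and all $x,x'$,

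$$\|F^x-F^{x'}\|_\infty\le L\,d(x,x')^\alpha,\qquad \|G^x-G^{x'}\|_\infty\le L\,d(x,x')^\beta.$$

**(A3)** For some $\rho\in[0,1]$, the conditional ranks $U=F^X(Y)$ and $V=G^X(S)$ satisfy $\operatorname{Corr}(U,V\mid X)\ge\rho$ almost surely.

Fix any $\mu$ satisfying (A1). Let $\mathcal P_\rho$ be the class of laws with covariate distribution $\mu$ that satisfy (A2) and (A3). Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\alpha,\beta,D,L,c_0,C_0$.

**Remark 3.1.** Given $X$, both ranks are uniform. Hence (A3) is equivalent to

$$\mathbb E[(U-V)^2\mid X]\le\delta^3/6. \tag{5}$$

It holds with $\rho=1$ when $S$ is a strictly increasing function of $Y$, which may be unknown and depend on $X$.

Assumption (A1) is the fractal-type condition of functional data analysis. The condition on $F^x$ is the covariate part of assumption (A2)(a) of Metmous et al. (2021). The conditions on $G^x$ and $\rho$ replace their assumptions on the auxiliary regression and the two-dimensional kernel, which we do not impose.

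## 4. Results

### 4.1. The minimax rate

**Theorem 4.1.** *Under (A1)–(A3), for all $8\le n\le N$ and $\rho\in[0,1]$,*

$$\sup_{P\in\mathcal P_\rho}\sup_y\big(\mathbb E|\widehat F_1(y)-F(y)|^2\big)^{1/2}\le C\varepsilon$$

*and*

$$\inf_{\widetilde F}\sup_{P\in\mathcal P_\rho}\sup_y\mathbb E|\widetilde F(y)-F(y)|\ge c\,\varepsilon,$$

*where the infimum is over all estimators, including those that know $\mu$.*

**Proof:**

The proof uses Lemmas 4.1–4.4 below.

*Upper bound.* Let $e_t=\sup_y(\mathbb E|\widehat F_t(y)-F(y)|^2)^{1/2}$. Condition on $\chi$, which is independent of $I'_t$ and $K'_t$. The population version of (4) is

$$\mathbb P(Y\le y\mid X\in B(x_0,h))+\mathbb E[\chi\mid X\in B(x_0,h')]-\mathbb E[\chi\mid X\in B(x_0,h)].$$

The first term is within $L\varepsilon$ of $F(y)$. If $\beta<\alpha$, then $h'=h$ and the other two terms cancel. If $\beta\ge\alpha$, then $\chi$ is the indicator of a half-line in $s$, so they differ by at most $2Lh'^\beta=2L\varepsilon$.

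Lemmas 4.1 and 4.2, together with (2) and $w\ge\varepsilon$, now give

$$e_t^2\le C\Big(\varepsilon^2+\frac{2^t}{Nh'^D}+\frac{2^t(2^tw+e_{t+1})}{nh^D}\Big)\le C\big(4^t\varepsilon^2+2^t\varepsilon\,e_{t+1}\big).$$

Thus $z_t=e_t/(2^t\varepsilon)$ satisfies $z_t^2\le C(1+z_{t+1})$. Since $z_{T+1}\le4/(n\varepsilon)\le4$, backward induction bounds all the $z_t$ by one constant. In particular $e_1\le C\varepsilon$.

*Lower bound.* Fix $\gamma\in(0,1)$ and put $\eta=\frac14\min(\gamma,1-\gamma,1/C_0)$. Constants in the lower bound may depend on $\gamma$. The value $\gamma=1/2$ suffices for the theorem.

Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1,1]$, and zero outside $(-2,2)$. For $\bar h\in\{h,h'\}$, $v\in[\varepsilon,1]$ and a small constant $\kappa>0$, define

$$\Delta(x,u)=\kappa\varepsilon\,\psi\Big(\frac{2d(x,x_0)}{\bar h}\Big)\,\psi\Big(\frac{4(u-\gamma)}{\eta v}\Big).$$

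This function vanishes outside $B(x_0,\bar h)\times[\gamma-\eta v/2,\gamma+\eta v/2]$. With primes denoting derivatives in $u$,

$$|\Delta'|+|\Delta\Delta''|\le C\kappa\varepsilon/v\le1/2. \tag{6}$$

Here and below, $C$ does not depend on $\kappa$.

In every construction, $U$ is uniform on $[0,1]$ and independent of $X$, and

$$Y=U+\sigma\Delta(X,U),\qquad\sigma\in[0,1]. \tag{7}$$

Then $F^x$ is the inverse of $u\mapsto u+\sigma\Delta(x,u)$. Its density on $[0,1]$ lies in $[2/3,2]$, and

$$\|F^x-F^{x'}\|_\infty\le C\kappa\varepsilon\min\{1,d(x,x')/\bar h\}.$$

For small $\kappa$, this is at most $Ld(x,x')^\alpha$. If $\bar h=h'$, it is also at most $Ld(x,x')^\beta$.

For $\sigma=0$, both $F(\gamma)$ and the $\gamma$-quantile of $F$ equal $\gamma$. For $\sigma=1$, the quantile is $\gamma+\kappa\varepsilon$, so $F(\gamma)\le\gamma-2\kappa\varepsilon/3$.

Lemmas 4.3 and 4.4 complete (7) to laws in $\mathcal P_\rho$, or to priors on such laws. The resulting distributions $\mathbb Q_0,\mathbb Q_1$ of the data satisfy $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le1/2$. Integrating the triangle inequality against $\min(d\mathbb Q_0,d\mathbb Q_1)$ shows that the two Bayes risks for $F(\gamma)$ sum to at least $\kappa\varepsilon/3$. ∎

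### Auxiliary results

**Lemma 4.1.** *Let $I$ contain $m\ge1$ records, let $q=\mu(B)>0$, and let $f$ be bounded, with $z=\mathbb E[f\mid X\in B]$. Then*

$$\mathbb E(M_{I,B}f-z)^2\le\frac{2\,\mathbb E[f^2\mid X\in B]}{mq}.$$

*If $f$ is an indicator, then $\mathbb P(M_{I,B}f\le z/2)\le e^{-mqz/10}$.*

**Proof:**

The number $k$ of records in $B$ is binomial with parameters $m,q$. Given $k$, the mean squared error is at most $\mathbb E[f^2\mid X\in B]/\max(k,1)$. The first claim follows from $1/\max(k,1)\le2/(k+1)$ and $\mathbb E(k+1)^{-1}\le1/(mq)$.

By Chernoff's inequality, the probability in the second claim is at most

$$\mathbb Ee^{-kz/8}\le\exp\{-mq(1-e^{-z/8})\}\le e^{-mqz/10}.\qquad∎$$

**Lemma 4.2.** *Under (A1)–(A3), let $\chi$ be the rule (3) at stage $t$, and let $(X,S,Y)$ be independent of the data. For $\mu$-almost every $x\in B(x_0,h)$,*

$$\mathbb P\big(\chi(X,S)\ne\mathbf 1\{Y\le y\}\mid X=x\big)\le C(2^tw+e_{t+1}).$$

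**Proof:**

Let $\bar G$ be the distribution function of $S$ given that $X$ lies in the ball defining $\widehat G$. It is continuous, and $\|\bar G-G^x\|_\infty\le Cw$. Put $p=F(y)$ and choose $s_p\in[-\infty,\infty]$ with $\bar G(s_p)=p$. Then

$$\chi(x,s)=\mathbf 1\{\widehat G(s)-\widehat G(s_p)\le-R\},\qquad R=R_1+R_2+R_3,$$

where

$$\begin{aligned}
R_1&=(\widehat F_{t+1}-F)(Y_*)-(\widehat F_{t+1}-F)(y),\\
R_2&=F(Y_*)-\bar G(S_*),\\
R_3&=(\widehat G-\bar G)(s_p)-(\widehat G-\bar G)(S_*).
\end{aligned}$$

*The term $R_1$.* The anchor is independent of $\widehat F_{t+1}$, so $\mathbb E|R_1|\le2e_{t+1}$.

*The term $R_2$.* It vanishes if there is no anchor. Otherwise $\beta<\alpha$, and the conditional ranks $U_*,V_*$ of the anchor satisfy

$$|F(Y_*)-U_*|\le L(h+a)^\alpha\le2Lw,\qquad|\bar G(S_*)-V_*|\le L(2b)^\beta\le2Lw.$$

Bound $(U_*-V_*)^2$ by the sum of $(U_i-V_i)^2$ over the records of $I_t$ in $B(x,a)$. By (5), this sum has expectation at most $Cna^D\delta^3\le Cw^2$. Hence $\mathbb E|R_2|\le Cw$.

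*The term $R_3$.* Applying Lemma 4.1 conditionally on $I_t$ gives

$$\mathbb ER_3^2\le\frac{C2^t}{Nb^D}\,\mathbb E|p-\bar G(S_*)|. \tag{8}$$

If $\beta\ge\alpha$, then $w\ge\varepsilon\ge N^{-\beta/(2\beta+D)}$. So $Nb^Dw^2\ge1$, and (8) is at most $C2^tw^2$.

If $\beta<\alpha$, let $\bar F$ be the distribution function of $Y$ given $X\in B(x,a)$. It is continuous and within $Cw$ of $F$. By the definition of the anchor,

$$\mathbb P\big(\bar F(y)-\bar F(Y_*)>z\big)\le\exp\{-z\,|I_t|\,\mu(B(x,a))\}.$$

Integrate in $z$, and use the bound on $R_2$ and the identity $(na^D)^{-1}=\max\{w,(nb^D)^{-1}\}$. This yields

$$\mathbb E|p-\bar G(S_*)|\le Cw+\min\Big\{1,\frac{C2^t}{na^D}\Big\}\le C2^t\Big(w+\frac1{\max(1,nb^D)}\Big).$$

By (2), the right side of (8) is then at most $C4^tw^2$. In both cases we conclude that $\mathbb E|R|\le C(2^tw+e_{t+1})$.

*From $R$ to the error probability.* If $\chi(x,s)\ne\mathbf 1\{s\le s_p\}$, then $|\widehat G(s)-\widehat G(s_p)|\le|R|$. With $z=|\bar G(s)-p|$, it follows that either $z\le2|R|$ or $|\widehat G(s)-\widehat G(s_p)|\le z/2$. By Lemma 4.1 and (2), the expected $\bar G$-measure of the set of such $s$ is at most

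$$4\,\mathbb E|R|+2\int_0^\infty e^{-c2^{-t}Nb^Dz}\,dz\le C(2^tw+e_{t+1}).$$

This set is an interval, so its $G^x$-measure exceeds its $\bar G$-measure by at most $Cw$.

Given $X=x$, the indicators $\mathbf 1\{S\le s_p\}$ and $\mathbf 1\{V\le p\}$ differ with probability at most $Cw$. The same holds for $\mathbf 1\{Y\le y\}$ and $\mathbf 1\{U\le p\}$. Finally, by (5), $\mathbf 1\{U\le p\}$ and $\mathbf 1\{V\le p\}$ differ with probability at most

$$\mathbb P(|U-p|\le w\mid X=x)+\mathbb P(|U-V|>w\mid X=x)\le2w+\delta^3/w^2\le3w.\qquad∎$$

**Lemma 4.3.** *Suppose that $\varepsilon$ equals one of the first three terms in (1). For small $\kappa$, there are two laws in $\mathcal P_\rho$ of the form (7), with $\sigma=0$ and $\sigma=1$, such that $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le1/2$.*

**Proof:**

*Case 1: $Nh'^D\varepsilon^2=1$.* Take $\bar h=h'$, $v=1$ and $S=Y$. Both laws belong to $\mathcal P_1\subset\mathcal P_\rho$. The conditional densities differ by at most $C\kappa\varepsilon$, and only for $x\in B(x_0,h')$. The Kullback–Leibler divergence of the data is therefore at most $CNh'^D\kappa^2\varepsilon^2=C\kappa^2$. Pinsker's inequality gives the claim.

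*Case 2: $nh^D\varepsilon=1$.* Take $\bar h=h$, $v=\varepsilon$ and $S=U$. Both laws belong to $\mathcal P_1$. The two data sets coincide unless a validated pair $(X_i,U_i)$ falls in the support of $\Delta$. This has probability at most $n\mu(B(x_0,h))\eta\varepsilon\le C_0\eta\le1/4$.

*Case 3: $nh^D\varepsilon^2=\delta$.* Here $\delta\ge\varepsilon$ by (2). Take $\bar h=h$, $v=\delta$ and $I=[\gamma-\eta\delta/2,\gamma+\eta\delta/2]$. Let $S$ be uniform and independent of $X$. Put $U=S$ if $S\notin I$, and otherwise draw $U$ uniformly from $I$, independently. Then

$$\mathbb E[(U-S)^2\mid X]=(\eta\delta)^3/6,$$

so (5) holds.

The law of $(X,S)$ does not depend on $\sigma$. The law of $Y$ given $(X,S)$ changes only when $(X,S)\in B(x_0,h)\times I$. In that event, the likelihood ratio is within $C\kappa\varepsilon/\delta$ of 1. The divergence is thus at most $Cnh^D\delta(\kappa\varepsilon/\delta)^2=C\kappa^2$, and Pinsker's inequality applies again. ∎

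The fourth term of (1) is obtained from a mixture. The idea that a rough random function can imitate noise appears in variance estimation (Wang et al. (2008)). Representing a score by integration by parts is a standard use of Malliavin calculus (Gobet (2001)), and we need only its finite-dimensional form.

**Lemma 4.4.** *Suppose that $\varepsilon$ exceeds the first three terms in (1). For small $\kappa$, there are two priors on laws in $\mathcal P_1$ of the form (7), with $\sigma=0$ and $\sigma=1$, such that $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le1/2$.*

**Proof:**

Now $nh^D\varepsilon^2=r$, so (2) gives $w=r\ge\varepsilon$. If $\beta\ge\alpha$, we would have $r\le N^{-\nu/(2\nu+D)}<\varepsilon$. Hence $\beta<\alpha\le D$.

Take $\bar h=h$ and $v=r$, and put $\ell=Nb^Dr^2$. The definition of $r$ and (2) give

$$r\le\ell\le1,\qquad nb^D\ell\le1. \tag{9}$$

**Step 1: the prior.** Fix $\zeta$ with $\beta<\zeta<(D+\beta)/2$, and a small constant $\tau>0$. For $0\le j\le J$, set

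$$b_j=2^{-j}b,\qquad\ell_j=2^{-\beta j}\ell,\qquad r_j=\tau2^{-\zeta j}r.$$

The integer $J$ is chosen at the end, and no constant depends on it.

An index of level $j$ is a triple $\lambda=(j,z,s')$. The point $z$ ranges over a maximal subset of $B(x_0,h)$ with mutual distances greater than $b_j$, which is finite by (A1). The point $s'$ ranges over $(\gamma+\eta\ell_j\mathbb Z)\cap[\gamma-\eta,\gamma+\eta]$. Define

$$\Psi_\lambda(x,s)=r_j\,\psi\Big(\frac{d(x,z)}{b_j}\Big)\,\psi\Big(\frac{s-s'}{\eta\ell_j}\Big).$$

This function vanishes outside the box

$$Q_\lambda=B(z,2b_j)\times[s'-2\eta\ell_j,\ s'+2\eta\ell_j]\subset\mathcal F\times(0,1).$$

With $m=\mu\otimes\mathrm{Leb}$, we have $m(Q_\lambda)\le Cb_j^D\ell_j$.

Each point lies in at most $C$ boxes of a given level. Indeed, if the centres $z_1,z_2,\dots$ are within $2b_j$ of one point, then the disjoint balls $B(z_k,b_j/2)$ lie in $B(z_1,5b_j)$, and (A1) bounds their number.

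Let the coefficients $\theta_\lambda$ be independent, with density proportional to $(1-\theta_\lambda^2)^4$ on $[-1,1]$. For $s\in[0,1]$, put

$$G^x_\theta(s)=s+\sum_\lambda\theta_\lambda\Psi_\lambda(x,s),\qquad g_\theta(x,s)=\partial_sG^x_\theta(s).$$

For small $\tau$, the overlap bound and the relations $r=b^\beta\le\ell$ and $\zeta>\beta$ give

$$|G_\theta^x(s)-s|\le C\sum_jr_j\le\frac{\eta r}2,\qquad|g_\theta-1|\le C\sum_j\frac{r_j}{\ell_j}\le\frac12,$$

$$\|G^x_\theta-G^{x'}_\theta\|_\infty\le C\sum_jr_j\Big(\frac{d(x,x')}{b_j}\Big)^\beta\le L\,d(x,x')^\beta.$$

Fix such a $\tau$. Given $\theta$ and $X$, draw $S$ from $G^X_\theta$, put $U=G^X_\theta(S)$, and define $Y$ by (7). For every $\theta$ and $\sigma$, this law belongs to $\mathcal P_1$.

Write $Z_i=(X_i,S_i)$ and $Z=(Z_1,\dots,Z_N)$. The joint law of $(\theta,Z)$ does not depend on $\sigma$.

**Step 2: one coefficient for each informative response.** Let $A=B(x_0,h)\times[\gamma-\eta r,\gamma+\eta r]$, and call $i\le n$ *active* if $Z_i\in A$. If $i$ is not active, then $\Delta(X_i,U_i)=0$ for every $\theta$. Moreover,

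$$n\,m(A)\le Cnh^Dr=Cr^2/\varepsilon^2. \tag{10}$$

For each $\omega\in A$ and each $j$, some index of level $j$ satisfies $\Psi_\lambda(\omega)=r_j$. Let $\lambda_j(\omega)$ be the first such index in a fixed ordering.

For active $i$, let $j(i)$ be the smallest $j$ for which $Q_{\lambda_j(Z_i)}$ contains no other validated pair, if there is such a level. Put $\lambda(i)=\lambda_{j(i)}(Z_i)$. These indices are distinct, and the set $\Lambda$ that they form depends only on $Z_1,\dots,Z_n$.

Let $\Omega$ be the event that $j(i)$ exists for every active $i$. A union bound gives

$$\mathbb P(\Omega^c)\le Cn^2b_J^D.$$

If $j(i)=j\ge1$, then another validated pair lies in $Q_{\lambda_{j-1}(Z_i)}$. Given $\theta$ and $Z_i$, this has probability at most $Cnb_{j-1}^D\ell_{j-1}\le C2^{-(D+\beta)j}$, by (9). Therefore, for every $\theta$ and every index $\lambda$ of level $j\ge0$,

$$\mathbb P(\lambda\in\Lambda\mid\theta)\le p_\lambda:=C\,n\,2^{-(D+\beta)j}\,m\{\omega\in A:\lambda_j(\omega)=\lambda\}.$$

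By (10),

$$\sum_{\lambda\text{ of level }j}p_\lambda\le C\,2^{-(D+\beta)j}\,r^2/\varepsilon^2. \tag{11}$$

**Step 3: integration by parts.** Fix $Z$ in $\Omega$. The conditional density of $\theta$ given $Z$ is

$$\pi(\theta)\propto\prod_\lambda(1-\theta_\lambda^2)^4\prod_{k\le N}g_\theta(Z_k).$$

The vector $\mathbf Y^\sigma=(Y_1,\dots,Y_n)$ is a smooth function of $(\theta,\sigma)$. By Step 2, for active $i$ and any $k\le n$,

$$\frac{\partial U_k}{\partial\theta_{\lambda(i)}}=\Psi_{\lambda(i)}(Z_k)=r_{j(i)}\mathbf 1\{k=i\}. \tag{12}$$

Let $\xi=\Delta/(1+\sigma\Delta')$. By (6), $|\xi|\le2\kappa\varepsilon$ and $|\xi'|\le C\kappa\varepsilon/r$. Define a vector field $W(\theta)$ by

$$W_{\lambda(i)}=\frac{\xi(X_i,U_i)}{r_{j(i)}}\quad\text{for active }i,\qquad W_\lambda=0\quad\text{for }\lambda\notin\Lambda.$$

Then (12) gives $\partial_\sigma\mathbf Y^\sigma=(W\cdot\nabla_\theta)\mathbf Y^\sigma$. In other words, a change in the target can be reproduced exactly by a change in the scale of the surrogate.

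Put $H=\operatorname{div}W+W\cdot\nabla\log\pi$. For smooth $f:\mathbb R^n\to[-1,1]$, integration by parts gives

$$\frac d{d\sigma}\mathbb E[f(\mathbf Y^\sigma)\mid Z]=-\mathbb E[f(\mathbf Y^\sigma)H\mid Z]. \tag{13}$$

There are no boundary terms, here or below, because $\pi$ vanishes to fourth order on each face of the cube. Similarly,

$$\int H^2\pi=-\int(W\cdot\nabla H)\,\pi=\int\Big(\sum_{\lambda,\lambda'}\partial_\lambda W_{\lambda'}\,\partial_{\lambda'}W_\lambda-W^\top(\nabla^2\log\pi)W\Big)\pi. \tag{14}$$

For the last equality, expand $W\cdot\nabla H$ and integrate the terms $W_\lambda(\partial_\lambda W_{\lambda'})\partial_{\lambda'}\pi$ by parts once more. The second derivatives of $W$ then cancel.

By (12), only diagonal terms remain in the double sum. Since $g_\theta$ is affine in $\theta$, (14) becomes

$$\mathbb E[H^2\mid Z]=\mathbb E[\Sigma_1+\Sigma_2+\Sigma_3\mid Z],$$

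where

$$\Sigma_1=\sum_{i\text{ active}}\xi'(X_i,U_i)^2,\qquad\Sigma_2=\sum_{\lambda\in\Lambda}W_\lambda^2\,\frac{8(1+\theta_\lambda^2)}{(1-\theta_\lambda^2)^2},$$

$$\Sigma_3=\sum_{k\le N}\frac1{g_\theta(Z_k)^2}\Big(\sum_{\lambda\in\Lambda}W_\lambda\,\partial_s\Psi_\lambda(Z_k)\Big)^2.$$

**Step 4: bounding the three sums.** We now average over $(\theta,Z)$.

*The sum $\Sigma_1$.* By (10),

$$\mathbb E[\Sigma_1\mathbf 1_\Omega]\le Cn\,m(A)\,(\kappa\varepsilon/r)^2\le C\kappa^2.$$

*The sum $\Sigma_2$.* Condition on $\theta$ and apply (11). The factor $(1-\theta_\lambda^2)^{-2}$ is integrable under the prior, and $2\zeta<D+\beta$. Hence

$$\mathbb E[\Sigma_2\mathbf 1_\Omega]\le C\sum_j\frac{\kappa^2\varepsilon^2}{r_j^2}\,2^{-(D+\beta)j}\,\frac{r^2}{\varepsilon^2}\le C\kappa^2\sum_j2^{-(D+\beta-2\zeta)j}\le C\kappa^2.$$

*The sum $\Sigma_3$.* The terms with $k\le n$ vanish. Indeed, by (12), each $\Psi_\lambda$ with $\lambda\in\Lambda$ attains its maximum or its minimum at $Z_k$.

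For $k>n$ and $\lambda$ of level $j$, we have

$$|W_\lambda\,\partial_s\Psi_\lambda(Z_k)|\le C\kappa\varepsilon\,\ell_j^{-1}\mathbf 1\{Z_k\in Q_\lambda\}.$$

Each level contributes at most $C$ such terms, and $\ell_j^{-1}$ grows geometrically. The sum of these bounds is therefore at most $C$ times the largest one, which gives

$$\Big(\sum_{\lambda\in\Lambda}W_\lambda\,\partial_s\Psi_\lambda(Z_k)\Big)^2\le C\kappa^2\varepsilon^2\sum_j\ \sum_{\lambda\in\Lambda\text{ of level }j}\ell_j^{-2}\,\mathbf 1\{Z_k\in Q_\lambda\}.$$

Given $\theta$, the pair $Z_k$ is independent of $\Lambda$. By (11) and the definition of $\ell$,

$$\mathbb E[\Sigma_3\mathbf 1_\Omega]\le C\kappa^2r^2N\sum_j2^{-(D+\beta)j}\,\frac{b_j^D}{\ell_j}=C\kappa^2\sum_j4^{-Dj}\le C\kappa^2.$$

We have shown that $\mathbb E[H^2\mathbf 1_\Omega]\le C\kappa^2$ for every $\sigma\in[0,1]$. Smooth functions bounded by 1 determine total variation on $\mathbb R^n$. So we may integrate (13) over $\sigma$, take the supremum over $f$ for each $Z$, and average over $Z$. This gives

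$$\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le\mathbb P(\Omega^c)+\frac12\int_0^1\mathbb E[|H|\mathbf 1_\Omega]\,d\sigma\le Cn^2b_J^D+C\kappa.$$

It remains to take $\kappa$ small and $J$ large. ∎

### 4.2. Conditional quantiles and other consequences

Fix $\gamma\in(0,1)$, and let $q_\gamma$ be the $\gamma$-quantile of $F$. We add a growth condition.

**(A4)** We have $q_\gamma\in[0,1]$, and $|F(y)-\gamma|\ge c_1|y-q_\gamma|$ on $[0,1]$, for a fixed $c_1\in(0,1/2]$.

Since $\widehat F_1$ need not be monotone, we invert it by rearrangement, as in Chernozhukov et al. (2010):

$$\widehat q_\gamma=\int_0^1\mathbf 1\{\widehat F_1(y)<\gamma\}\,dy.$$

**Corollary 4.1.** *Under (A1)–(A4), the minimax absolute error for $q_\gamma$ is of order $\varepsilon$, and $\widehat q_\gamma$ attains it. The constants may also depend on $\gamma$ and $c_1$.*

**Proof:**

The laws (7) satisfy (A4), and their quantiles for $\sigma=0$ and $\sigma=1$ differ by $\kappa\varepsilon$. This gives the lower bound. For the upper bound, Theorem 4.1 and Chebyshev's inequality give

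$$\mathbb E|\widehat q_\gamma-q_\gamma|\le\int_0^1\mathbb P\big(|\widehat F_1(y)-F(y)|\ge c_1|y-q_\gamma|\big)\,dy\le2\int_0^\infty\min\{1,C\varepsilon^2/z^2\}\,dz\le C\varepsilon.\qquad∎$$

The next result uses the mode of convergence of Metmous et al. (2021).

**Corollary 4.2.** *Assume (A2) and (A3), and assume (A1) with common constants for every $x_0$ in a set $\mathcal F_0$. Suppose that $F^x(y)$ is Hölder in $y$ on a compact interval $\mathcal Y$, uniformly in $x\in\mathcal F_0$. Then there is an estimator such that, as $n\to\infty$ with any $N=N(n)\ge n$,*

$$\sup_{x\in\mathcal F_0}\sup_{y\in\mathcal Y}|\widetilde F^x(y)-F^x(y)|=O_{\rm a.co.}\big(\varepsilon\sqrt{\log n}\big).$$

**Proof:**

By (A1) and the Hölder conditions, there is a grid in $\mathcal F_0\times\mathcal Y$, of size polynomial in $n$, from which $F^x(y)$ is determined up to $C/n\le C\varepsilon$.

Split the data into $k=\lceil C'\log n\rceil$ groups, each with $\lfloor N/k\rfloor$ records of which $\lfloor n/k\rfloor$ are treated as validated. Since $\alpha,\beta\le1\le D$, the rate (1) for one group is at most $C\sqrt k\,\varepsilon$.

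At each grid point, take the median of the $k$ estimates. By Theorem 4.1 and the inequalities of Chebyshev and Hoeffding, its error exceeds $C\sqrt k\,\varepsilon$ with probability at most $e^{-k/8}$. For large $C'$, the union bound over the grid is summable in $n$. Extend the estimator using a nearest grid point in each coordinate. ∎

By the lower bound in Theorem 4.1, at most the factor $\sqrt{\log n}$ could be removed from this rate in the minimax sense.

Many infinite-dimensional covariates have exponentially small ball probabilities. For them, even a perfect surrogate does not change the rate.

**Corollary 4.3.** *Replace (A1) by $-\log\mu(B(x_0,u))\asymp u^{-\vartheta}$ as $u\to0$, for some $\vartheta>0$. Under (A2) and (A3), the minimax absolute error in Theorem 4.1 is of order $(\log n)^{-\alpha/\vartheta}$ as $n\to\infty$, uniformly in $N\ge n$ and $\rho\in[0,1]$.*

**Proof:**

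Case 2 of Lemma 4.3 uses only the inequality $n\varepsilon\,\mu(B(x_0,\varepsilon^{1/\alpha}))\le C_0$. This holds with $C_0=1$ and $\varepsilon=c(\log n)^{-\alpha/\vartheta}$, for small $c$.

For the upper bound, apply Lemma 4.1 to the average of $\mathbf 1\{Y_i\le y\}$ over the validated records in $B(x_0,C(\log n)^{-1/\vartheta})$. For large $C$, this ball has mass at least $n^{-1/2}$, and the bias dominates. ∎

## 5. Illustration

We evaluate (1) in three situations.

**Imperfect surrogates.** For fixed $\rho<1$, the rate is $n^{-\alpha/(2\alpha+D)}$ for every $N$. If $\rho\to1$ and the third term of (1) dominates, the data are worth, in order, $n(1-\rho)^{-1/3}$ ordinary observations. A further tenfold gain then requires dividing $1-\rho$ by a thousand. By comparison, the classical regression estimator of a mean in double sampling gains a factor of up to $(1-\rho^2)^{-1}$, with $\rho$ the Pearson correlation.

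**A perfect surrogate on a rough scale.** Let $\rho=1$, $\beta<\alpha D/(\alpha+D)$ and $N\asymp n^k$. Put

$$k_1=1+\frac{2\beta}{\beta+2D},\qquad k_2=1+\frac{2\beta}D,\qquad k_3=\frac{\alpha(2\beta+D)}{\beta(\alpha+D)}.$$

Then $1<k_1<k_2<k_3$, and all four regimes of Table 1 occur.

**Table 1.** Minimax rates for $\rho=1$. In the last column, $(k_1,k_2,k_3)=(11/9,\,3/2,\,3)$.

| Range | Minimax rate | Case $D=\alpha=1,\ \beta=1/4$ |
|---|---|---|
| $1\le k\le k_1$ | $N^{-\alpha/(2\alpha+D)}$ | $n^{-k/3}$ |
| $k_1\le k\le k_2$ | $\big(n\,(nN)^{\beta/(2\beta+2D)}\big)^{-\alpha/(2\alpha+D)}$ | $n^{-(11+k)/30}$ |
| $k_2\le k\le k_3$ | $\big(n\,N^{\beta/(2\beta+D)}\big)^{-\alpha/(2\alpha+D)}$ | $n^{-(6+k)/18}$ |
| $k\ge k_3$ | $n^{-\alpha/(\alpha+D)}$ | $n^{-1/2}$ |

In the first regime, the missing responses cost nothing in rate. In the second, the error in estimating the surrogate ranks is the limiting factor, and the anchors reduce it. In the third, validated records are too sparse to serve as anchors. In the fourth, further surrogates do not improve the rate. For the numerical case, the bound of Metmous et al. (2021) is at best of order $n^{-1/3}$ throughout.

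**A perfect surrogate on a smooth scale.** If $\rho=1$, $\beta>\alpha$ and $N=n$, then

$$\varepsilon=n^{-\min\{\beta/(2\beta+D),\ \alpha/(\alpha+D)\}}.$$

This is polynomially faster than the usual complete-data rate. Such a surrogate is therefore useful even when no response is missing.

## 6. Conclusion

Under polynomial small ball probabilities, Hölder conditional margins and a lower bound on conditional rank correlation, (1) is the pointwise minimax rate for the conditional distribution function. With (A4), it is also the rate for conditional quantiles. The validation-only rate can be improved only when the correlation equals or tends to one, and never beyond $n^{-\alpha/(\alpha+D)}$.

Our bandwidths depend on $\alpha,\beta,D$ and $\rho$. We have not treated adaptation to these parameters, smoothness above one, or the exact logarithmic factor in uniform loss.
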